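\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Bounded Connectivity-Preserving Coordination of Euler-Lagrange Networks: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the analysis of two controllers that Yang, Constantinescu and Shi proposed for coordinating Euler-Lagrange systems over a connected undirected graph, away from singularities, with limited actuation and communication range. Their output feedback theorem is proved under its original hypotheses. Convergence follows from the time averages of two product-rule identities, without Barbalat's lemma, an invariance principle or a strict Lyapunov function. Their adaptive theorem is false as stated: a network of unit inertias meets its conditions and loses a link. Averaging proves the adaptive theorem once its actuation condition is corrected and two tacit assumptions on the parameter set are stated.
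\end{abstract}

\section{Introduction}\label{sec:intro}

Agents with a limited communication range must keep their links while they approach each other. Gradient controls achieve this for single integrators~\cite{Ji} and double integrators~\cite{Su}. For Euler-Lagrange agents with bounded actuators, success depends on the initial state~\cite{YCS2}. Yang, Constantinescu and Shi~\cite{YCS} have stated sufficient conditions in two theorems, one for output feedback and one for adaptive control.

In both cases, a decreasing energy protects the links, and most of the work lies in proving convergence. For output feedback, \cite{YCS} applies Barbalat's lemma three times, differentiates the dynamics to bound the jerk, and then factors a state-dependent Laplacian. For adaptive control, it applies Barbalat's lemma and defers the consensus step to~\cite{Nuno11}.

Related problems have been treated with other tools. LaSalle's principle settles position-only regulation of one robot~\cite{Berghuis}, but it needs a precompact trajectory, whereas the energy of a network bounds only relative positions. Matrosov's theorem has been used for networks in~\cite{Ren}. Strict Lyapunov functions are available for networks with velocity measurements~\cite{Nuno12}. Closest to the present argument, Lor\'ia~\cite[Eq.~(25)]{Loria} adds to the energy of one robot the products of its momentum with the position error and with the filter output, and tunes their weights to make several matrices positive definite.

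This paper averages two such products over time, as in the virial theorem of Clausius~\cite{Clausius}. Their derivatives then drop out, so there is no weight to tune and no matrix to test. Specifically, the paper:
\begin{enumerate}
\item[1)] proves the output feedback theorem \cite[Thm.~1]{YCS} with no added hypothesis;
\item[2)] proves the adaptive theorem \cite[Thm.~2]{YCS} with a corrected actuation condition, assuming that the true parameters avoid the boundary layer of the projection and that the model bounds hold for all admissible estimates;
\item[3)] shows that the adaptive theorem fails with its original actuation condition, even under these two assumptions.
\end{enumerate}
The controllers, the energy functions and the sublevel set argument for connectivity come from~\cite{YCS}. Every fact needed about them is derived below.

\section{Problem Statement}\label{sec:problem}

Consider $N$ non-redundant agents with joint positions $\B q_i\in\mathbb R^n$, end effector positions $\B x_i\in\mathbb R^n$ and velocities $\B v_i=\dot{\B x}_i=\B J_i\dot{\B q}_i$. Their task space dynamics are
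\begin{equation}\label{dyn}
\B M_i(\B q_i)\dot{\B v}_i+\B C_i(\B q_i,\dot{\B q}_i)\B v_i+\B g_i(\B q_i)=\B f_i ,
\end{equation}
with smooth coefficients. The $k$-th component $f_i^k$ of the applied wrench is the command $\hat f_i^k$ clipped to $[-\bar f_i^k,\bar f_i^k]$. As in~\cite{YCS}, the agents are taken to move away from kinematic singularities, where the following properties hold:
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} The joint space inertia $\B H_i=\B J_i\T\B M_i\B J_i$ is bounded and uniformly positive definite.
\item\label{P2} $\dot{\B M}_i-2\B C_i$ is skew-symmetric, i.e., $\dot{\B M}_i=\B C_i+\B C_i\T$.
\item\label{P3} $\B M_i$ is symmetric and $\B 0\prec\lambda_{i1}\B I\preceq\B M_i\preceq\lambda_{i2}\B I$.
\item\label{P4} $\|\B C_i\|\le c_i\|\B v_i\|$.
\item\label{P5} For all $\B a$ and $\B b$, the vector $\B M_i\B a+\B C_i\B b+\B g_i$ is a known regressor times a constant vector $\bth_i$, which lies in a known box $\Theta_i=[\underline{\bth}_i,\overline{\bth}_i]$.
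\end{enumerate}

Let $\mathcal E$ be the set of initial communication links, $\mathcal N_i$ the set of initial neighbours of agent $i$, $d_i=|\mathcal N_i|$ and $\B x_{ij}=\B x_i-\B x_j$. The assumptions of~\cite{YCS} are:
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} Gravity obeys $|g_i^k|\le\gamma_i^k<\bar f_i^k$.
\item\label{A2} Links are never added.
\item\label{A3} Links are undirected and last while $\|\B x_{ij}\|<r$.
\item\label{A4} The initial graph is connected, and $\|\B x_{ij}(0)\|\le r-\epsilon$ on $\mathcal E$ for some $\epsilon>0$.
\end{enumerate}

\begin{problem}\label{pro}
Ensure that: 1) $\|\B x_{ij}(t)\|<r$ for all $\{i,j\}\in\mathcal E$ and $t\ge0$; and 2) $\B x_{ij}(t)\to\B 0$ for all $i$ and $j$.
\end{problem}

\section{Main Result}\label{sec:main}

Each link carries a potential $\psi(\|\bm\xi\|)$ that is smooth on the ball $\|\bm\xi\|\le r$ and satisfies there:
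\begin{enumerate}
\item[1.] $\psi(0)=0$ and $\psi$ is strictly increasing;
\item[2.] $0\le\partial\psi/\partial(\|\bm\xi\|^2)<\sigma$;
\item[3.] $\B 0\prec\nabla^2\psi\preceq\nu\B I$, where $\nabla$ acts on $\bm\xi$.
\end{enumerate}
This is the class of~\cite{YCS} without its tuning property, which is not needed. It contains $\psi(z)=z^2/(r^2-z^2+Q)$ for $Q>0$. Define
\[
U=\sum_{\{i,j\}\in\mathcal E}\psi(\|\B x_{ij}\|),\qquad
\B e_i=\sum_{j\in\mathcal N_i}\nabla\psi(\|\B x_{ij}\|),
\]
and $\B y_i=\B x_i-\B x_1$. A vector without an agent index is the stack of the agents' vectors. Thus $\B e$ is the gradient of $U$, and $\dot U=\B e\T\B v$. While the links hold, $\|\B e_i\|\le2\sigma rd_i$ by property~2, $\|\B y_i\|\le Nr$ by connectedness, and
\begin{equation}\label{convex}
0\le U\le\sum_{\{i,j\}\in\mathcal E}\B x_{ij}\T\nabla\psi(\|\B x_{ij}\|)=\B y\T\B e .
\end{equation}
The upper bound is the tangent inequality for a convex function that vanishes at the origin. The equality pairs the two opposite gradients of each link and uses $\B y_i-\B y_j=\B x_{ij}$.

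Each controller below has an energy $V\ge U$. Let $\mathcal F$ be the set of closed-loop states in which $V<\psi(r)$ and all links are shorter than $r$.

\begin{lemma}\label{lem}
Suppose that $V(0)<\psi(r)$ and that, on $\mathcal F$, $\B v$ is bounded and $\dot V\le0$. Then the solution stays in $\mathcal F$ for all $t\ge0$. If also $U\to0$, Problem~\ref{pro} is solved.
\end{lemma}
\begin{proof}
At a first exit time, $\psi(\|\B x_{ij}\|)\le V\le V(0)<\psi(r)$ would still hold on every link, so there is no exit. There is no finite escape either: $\dot{\B q}$ is bounded by \ref{P1} and \ref{P3}, and the controller state obeys a linear filter or stays in a box. Lastly, $U\to0$ forces $\B x_{ij}\to\B 0$ on each link of a connected graph.
\end{proof}

To prove that $U\to0$, write $\mean h=\lim_{t\to\infty}\frac1t\int_0^th$ for the mean of a signal $h$. Three rules suffice:
\begin{enumerate}[label=M.\arabic*]
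\item\label{M1} If $h$ converges, then $\mean h=\lim h$.
\item\label{M2} If $h$ is bounded and $C^1$, then $\mean{\dot h}=0$.
\item\label{M3} If $\mean{\|\B a\|^2}=0$ and $\B b$ is bounded, then $\mean{\B a\T\B b}=0$.
\end{enumerate}
The first two are immediate, and the third follows from the Cauchy-Schwarz inequality.

\subsection{Output Feedback Control}\label{sec:output}

The position-only controller of~\cite{YCS} is
\begin{equation}\label{ctrl1}
\hat{\B f}_i=-\rho_i\B e_i-\kappa_i\B w_i+\B g_i,\qquad
\B w_i=\dot{\hat{\B x}}_i=\B x_i-\zeta_i\hat{\B x}_i ,
\end{equation}
with positive gains and $\hat{\B x}_i(0)=\B x_i(0)/\zeta_i$, so that $\B w(0)=\B 0$. Its conditions \cite[Eqs.~(4) and (8)]{YCS} are
\begin{gather}
2d_i\rho_i\sigma r+\sqrt{2\rho_i\kappa_i\psi(r)}+\gamma_i^k\le\bar f_i^k\quad\forall i,k,\label{act1}\\
\sum_i\frac{\|\B H_i(\B q_i(0))\|}{2\rho_i}\|\dot{\B q}_i(0)\|^2+U(0)<\psi(r).\label{init1}
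\end{gather}

Let $\B M$, $\B C$, $\B K$ and $\B Z$ be block diagonal, with blocks $\B M_i/\rho_i$, $\B C_i/\rho_i$, $(\kappa_i/\rho_i)\B I$ and $\zeta_i\B I$, and take
\[
V=\tfrac12\B v\T\B M\B v+\tfrac12\B w\T\B K\B w+U .
\]
Condition \eqref{init1} gives $V(0)<\psi(r)$. On $\mathcal F$, $\B v$ is bounded and $\kappa_i\|\B w_i\|<\sqrt{2\rho_i\kappa_i\psi(r)}$, so \eqref{act1} excludes saturation. The closed loop there is
\begin{equation}\label{loop}
\B M\dot{\B v}+\B C\B v=-\B e-\B K\B w,\qquad\dot{\B w}=\B v-\B Z\B w ,
\end{equation}
and \ref{P2} yields
\begin{equation}\label{diss1}
\dot V=-\B w\T\B K\B Z\B w\le0 .
\end{equation}
By Lemma~\ref{lem}, the solution stays in $\mathcal F$. Hence $\B v$, $\B w$, $\B e$, $\B y$, $\dot{\B y}$, $\B M$ and $\B C$ are bounded, and so is $\dot{\B v}$ by \eqref{loop} and \ref{P3}.

The product rule, \eqref{loop} and $\dot{\B M}=\B C+\B C\T$ give
\begin{align}
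\|\B v\|^2&=\tfrac{d}{dt}(\B w\T\B v)+\B w\T(\B Z\B v-\dot{\B v}),\label{id1}\\
\B y\T\B e&=-\tfrac{d}{dt}(\B y\T\B M\B v)+\B v\T(\B M\dot{\B y}+\B C\B y)-\B w\T\B K\B y .\label{id2}
\end{align}
By \eqref{diss1}, $\B w\in\mathcal L_2$, so $\mean{\|\B w\|^2}=0$. Rules \ref{M2} and \ref{M3} turn \eqref{id1} into $\mean{\|\B v\|^2}=0$, and then \eqref{id2} into $\mean{\B y\T\B e}=0$. By \eqref{convex}, all three terms of $V$ now have mean zero. Since $V$ is nonnegative and nonincreasing, it converges, and \ref{M1} gives $V\to0$.

This establishes \cite[Thm.~1]{YCS}:

\begin{theorem}\label{thm1}
Let the network \eqref{dyn} obey \ref{P1}--\ref{P4} and \ref{A1}--\ref{A4}. If \eqref{act1} and \eqref{init1} hold, then the controller \eqref{ctrl1} with $\hat{\B x}_i(0)=\B x_i(0)/\zeta_i$ never saturates, solves Problem~\ref{pro}, and makes $\B v\to\B 0$.
\end{theorem}

\noindent\textbf{Remark.} The same two identities also give an exponential rate, which \cite{YCS} does not claim. Property~3 bounds $\psi(z)$ below by a positive multiple of $z^2$, so $\B y$, $\B e$, $\B v$, $\B w$, $\dot{\B y}$ and $\dot{\B v}$ are all $O(\sqrt V)$. Fix $t<T$, put $E=V(t)$ and $S=\int_t^TV$, and suppose that $S>E$. Integrating \eqref{diss1}, \eqref{id1} and \eqref{id2} over $[t,T]$, with \eqref{convex} and the Cauchy-Schwarz inequality, gives in turn
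\begin{gather*}
\textstyle\int\|\B w\|^2=O(E),\qquad\int\|\B v\|^2=O(E^{1/2}S^{1/2}),\\
\textstyle\int U=O(E^{1/4}S^{3/4}).
\end{gather*}
Hence $S=O(E^{1/4}S^{3/4})$. In all cases, therefore, $S\le\tau E$ for some $\tau\ge1$ independent of $t$ and $T$. A standard step~\cite{Komornik} finishes the argument: $F(t)=\int_t^\infty V$ obeys $F\le-\tau\dot F$, so $V(t+1)\le F(t)\le F(0)e^{-t/\tau}$. In particular, $\B v$ is integrable, and all end effectors converge to one fixed point.

\subsection{Adaptive Control}\label{sec:adaptive}

Let $\B s_i=\B v_i+\alpha\B e_i$, and let $\bm\Phi_i$ be the regressor in \ref{P5} for which $\bm\Phi_i\bth_i=-\alpha\B M_i\dot{\B e}_i-\alpha\B C_i\B e_i+\B g_i$. The adaptive controller of~\cite{YCS}, which is of Slotine-Li type~\cite{Slotine}, reads
\begin{equation}\label{ctrl2}
\begin{aligned}
\hat{\B f}_i&=\bm\Phi_i\hat{\bth}_i-\kappa_i\B s_i-\mu_i\B v_i,\qquad
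\bm\omega_i=-\beta_i\bm\Phi_i\T\B s_i,\\
\dot{\hat\theta}_i^k&=\begin{cases}
\min\{1,(\overline\theta_i^k-\hat\theta_i^k)/\delta\}\,\omega_i^k,&\omega_i^k\ge0,\\
\min\{1,(\hat\theta_i^k-\underline\theta_i^k)/\delta\}\,\omega_i^k,&\omega_i^k<0.
\end{cases}
\end{aligned}
\end{equation}
The gains are positive, $0<2\delta<\overline\theta_i^k-\underline\theta_i^k$, and $\hat{\bth}_i(0)\in\Theta_i$. The update is locally Lipschitz and never points out of $\Theta_i$, so $\hat{\bth}_i$ stays in $\Theta_i$. The analysis needs two assumptions that \cite{YCS} uses tacitly, in its projection inequality and in its force bound:
\begin{enumerate}[label=A.\arabic*,start=5]
\item\label{A5} $\underline\theta_i^k+\delta\le\theta_i^k\le\overline\theta_i^k-\delta$ for all $i$ and $k$.
\item\label{A6} For every $\hat{\bth}_i\in\Theta_i$, the estimated model obeys $\|\hat{\B M}_i\|\le\lambda_{i2}$, $\|\hat{\B C}_i\|\le c_i\|\B v_i\|$ and $|\hat g_i^k|\le\gamma_i^k$.
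\end{enumerate}

With $\tilde{\bth}_i=\bth_i-\hat{\bth}_i$, take
\[
V=U+\sum_i\frac1{2\alpha\mu_i}\Big(\B s_i\T\B M_i\B s_i+\frac{\|\tilde{\bth}_i\|^2}{\beta_i}\Big).
\]
Let $b_i$ be any bound for $\|\B e_i\|$ on $\mathcal F$; the choice $b_i=2\sigma rd_i$ is always valid. On $\mathcal F$,
\[
\|\B s_i\|\le\bar s_i:=\sqrt{\frac{2\alpha\mu_i\psi(r)}{\lambda_{i1}}},\qquad
\|\B v_i\|\le\bar v_i:=\bar s_i+\alpha b_i .
\]
The corrected actuation condition is
\begin{multline}\label{act2}
\alpha\nu\lambda_{i2}\sum_{j\in\mathcal N_i}(\bar v_i+\bar v_j)+(\alpha c_ib_i+\mu_i)\bar v_i\\
+\kappa_i\bar s_i+\gamma_i^k\le\bar f_i^k\quad\forall i,k,
\end{multline}
and the initial condition is \cite[Eq.~(12)]{YCS}, unchanged:
\begin{multline}\label{init2}
\sum_i\frac1{2\alpha\mu_i}\Big(\|\B M_i(\B q_i(0))\|\|\B s_i(0)\|^2+\frac{\|\overline{\bth}_i-\underline{\bth}_i\|^2}{\beta_i}\Big)\\
+U(0)<\psi(r).
\end{multline}

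Condition \eqref{init2} gives $V(0)<\psi(r)$. On $\mathcal F$, property~3 gives $\|\dot{\B e}_i\|\le\nu\sum_{j\in\mathcal N_i}(\bar v_i+\bar v_j)$, so by \ref{A6} the left side of \eqref{act2} bounds $|\hat f_i^k|$. No actuator saturates, and
\[
\B M_i\dot{\B s}_i+\B C_i\B s_i=-\bm\Phi_i\tilde{\bth}_i-\kappa_i\B s_i-\mu_i\B v_i .
\]
By \ref{A5}, $\omega_i^k-\dot{\hat\theta}_i^k$ is positive only if $\hat\theta_i^k>\theta_i^k$, and negative only if $\hat\theta_i^k<\theta_i^k$. Thus $\tilde{\bth}_i\T(\bm\omega_i-\dot{\hat{\bth}}_i)\le0$, and \ref{P2} yields
\begin{equation}\label{diss2}
\begin{aligned}
\dot V&\le\B e\T\B v-\frac{\B s\T\B v}{\alpha}-\sum_i\frac{\kappa_i\|\B s_i\|^2}{\alpha\mu_i}\\
&=-\frac{\|\B v\|^2}{\alpha}-\sum_i\frac{\kappa_i\|\B s_i\|^2}{\alpha\mu_i}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem}, the solution stays in $\mathcal F$.

By \eqref{diss2}, both $\B v$ and $\B s$ are in $\mathcal L_2$, and hence so is $\B e=(\B s-\B v)/\alpha$. Then $\dot U=\B e\T\B v$ is integrable, so $U$ converges. Its mean is zero by \eqref{convex} and \ref{M3}, so $U\to0$.

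This establishes the corrected form of \cite[Thm.~2]{YCS}:

\begin{theorem}\label{thm2}
Let the network \eqref{dyn} obey \ref{P1}--\ref{P5} and \ref{A1}--\ref{A6}. If \eqref{act2} and \eqref{init2} hold, then the controller \eqref{ctrl2} with $\hat{\bth}_i(0)\in\Theta_i$ never saturates and solves Problem~\ref{pro}.
\end{theorem}

\noindent\textbf{Remark.} The convergence step adapts the classical proof that a signal tends to zero when it and its derivative are in $\mathcal L_2$; see~\cite{Farkas}. It needs no separate consensus analysis because it uses both dissipation terms in \eqref{diss2}. Assumption~\ref{A6} and condition \eqref{act2} serve only to exclude saturation on $\mathcal F$. In place of \eqref{act2}, \cite[Eq.~(10)]{YCS} requires
\begin{multline}\label{printed}
\big[(2\nu\lambda_{i2}+c_ir\sigma)\alpha d_i+\mu_i\big](\bar s_i+\alpha\sigma rd_i)\\
+\kappa_i\bar s_i+\gamma_i^k<\bar f_i^k .
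\end{multline}
This is the strict form of \eqref{act2} with $b_i=\sigma rd_i$ and with $\bar v_j$ replaced by $\bar v_i$. Theorem~\ref{thm2} therefore covers \eqref{printed} whenever these two substitutions are valid. In general they are not: the first drops a factor of two from the gradient bound, and the second overlooks that a neighbour can move much faster than agent $i$.

\section{Connectivity Broken}\label{sec:broken}

This section shows that \eqref{printed} cannot replace \eqref{act2}. Theorems~\ref{thm1} and~\ref{thm2} do not depend on it. In the example, two fast hubs saturate their weakly actuated neighbours.

Take unit inertias $\dot v_i=f_i$ with $x_i=q_i\in\mathbb R$, $r=1$ and $\bar f_i=3d_i^2$. The graph consists of two adjacent hubs, each with $m=10^4$ leaves; \ref{A2}--\ref{A4} do not require nearby agents to be adjacent. Let $\ell=1/200$. The hubs start at $0$, the leaves of the first hub at $-\ell$, and those of the second at $\ell$. The initial velocities are $v_i(0)=-\alpha e_i(0)$, so $\B s(0)=\B 0$. The unknown parameter is the inertia $\theta_i=1$. For small $\eta>0$, use $\psi(z)=z^2/(1-z^2+Q)$ and
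\begin{gather*}
Q=1/\eta,\quad\alpha=Q/2,\quad\sigma=\nu=1.1/\alpha,\\
\Theta_i=[\lambda_{i1},\lambda_{i2}]=[1-\eta,1+\eta],\quad\delta=\eta/2,\\
\kappa_i=\mu_i=c_i=\gamma_i=\eta,\quad\beta_i=\hat\theta_i(0)=1 .
\end{gather*}

As $\eta\to0$, the function $\alpha\psi(z)=z^2/[2+2\eta(1-z^2)]$ tends to $z^2/2$ in $C^2$ on bounded intervals. For small $\eta$, properties 1--3, \ref{P1}--\ref{P5} and \ref{A1}--\ref{A6} therefore hold, and so does the tuning property $N\psi(\ell)<\psi(1)$ of~\cite{YCS}. Since $\bar s_i\to0$, the left side of \eqref{printed} tends to $2.42d_i^2<\bar f_i$. After multiplication by $\alpha$, the left side of \eqref{init2} is $2N\eta+2m\alpha\psi(\ell)\to1/4$, and its right side is $1/2$. Thus \eqref{init2} and \eqref{printed} hold for small $\eta$.

Freeze the graph, which does not alter the motion before a link breaks. Because $|\hat\theta_i-1|\le\eta$, the right side of the closed loop in $(\B x,\B v)$ converges, uniformly in time and on bounded sets, to that of the globally Lipschitz system
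\begin{equation}\label{limit}
\dot x_i=v_i,\qquad\dot v_i=\sat_{\bar f_i}\Big(\sum_{j\in\mathcal N_i}(v_j-v_i)\Big),
\end{equation}
where $\sat_a$ clips to $[-a,a]$. The initial states converge too. By Gronwall's inequality, the solutions converge on $[0,1000]$.

In \eqref{limit}, by symmetry, the first hub has a velocity $h$, its leaves share a velocity $p$, and the second star is the mirror image of the first. Initially $p=\ell$ and $h=-m\ell=-50$. The square $|p|,|h|\le50$ is invariant. The hub command is therefore at most $100(m+1)$ in magnitude and never saturates. With $u=p-h$, it follows that $u(0)=(m+1)\ell$ and
\[
\dot p=-\sat_3(u),\qquad\dot u=2p-(m+2)u-\sat_3(u).
\]
As long as $p>0$, $u$ stays positive. Then $p\le\ell$ and $\dot u\le2\ell-(m+1)u$, so
\[
u(t)\le(m+1)\ell e^{-(m+1)t}+2\ell/m .
\]
Bound $\sat_3(u)$ by $3$ up to time $4/m$, and by $u$ afterwards. For $t\le1000$, this gives
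\[
\ell-p(t)\le\frac{12}m+\ell e^{-4}+\frac{2\ell t}m\le(0.24+0.02+0.2)\ell .
\]
By continuity, $p>\ell/2$ on all of $[0,1000]$. At $t=1000$, the leaves of the first hub are beyond $499\ell>2$, and those of the second are below $-2$. The same is true for small $\eta>0$. These leaves are joined by a path of three links, so some link has reached the length $r=1$.

The example proves the following statement:

\begin{proposition}
There is a network that satisfies \ref{P1}--\ref{P5}, \ref{A1}--\ref{A6}, \eqref{init2} and \eqref{printed}, and that loses a link under the controller \eqref{ctrl2}. Hence \cite[Thm.~2]{YCS} does not hold as stated.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

This paper has derived coordination from one convexity inequality and the fact that a convergent signal tends to its mean. For output feedback, two averaged identities have recovered the theorem of~\cite{YCS} in full and have also supplied an exponential rate. For adaptive control, the original statement has been disproved, and a short proof has been given under \ref{A5}, \ref{A6} and an actuation condition that accounts for the velocities of the neighbours. That condition is sufficient, and no claim is made that it is necessary.

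\end{document}
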